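\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
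\newcommand{\bbf}{\mathbf f}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\hSig}{\widehat{\boldsymbol\Sigma}}
\newcommand{\cSig}{\check{\boldsymbol\Sigma}}
\newcommand{\T}{\top}\newcommand{\tF}{\mathrm F}
\newcommand{\E}{\mathbb E}\newcommand{\eP}{\mathbb P}
\newcommand{\Op}{O_{\mathrm p}}\newcommand{\op}{o_{\mathrm p}}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\cov}{cov}

\title{\bf Covariance matrix estimation with factor-assisted variable
clustering: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theory of Li, Qiao and Yu (2025) for estimating a large
covariance matrix when the errors of an observable factor model form latent
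clusters. We give a short proof that uses three lemmas in place of fourteen.
Its main step is one bound on the relative error in the positive semidefinite
order, which serves for the weighted quadratic norm, the elementwise norm and
the inverse. Under the original conditions we obtain cluster recovery and five
of the six stated convergence rates, with equal or smaller bounds. The sixth
rate, for the precision matrix of the observations, is false as stated: we give
a Gaussian model that meets every condition and in which the estimator is
inconsistent. We prove a corrected bound under the original conditions and show
that its additional term is attained. The stated rate holds when the factor
loadings vary sufficiently within clusters.
\end{abstract}

\section{Introduction}\label{sec:intro}

A covariance matrix whose dimension $p$ is as large as the sample size $T$ can
be estimated well only under structural assumptions. For financial returns the
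usual choice is a factor model, in which a few common factors account for most
of the co-movement. With observable factors, \cite{fan2008} took the error
covariance matrix $\Sig_u$ to be diagonal, and \cite{fan2011} allowed it to be
sparse. \cite{fan2013} treated latent factors. In the last two papers the
eigenvalues of $\Sig_u$ are bounded.

\cite{li2025}, henceforth LQY, replaced sparsity by the variable clustering
model of \cite{bunea2020}, under which $\Sig_u$ has diverging eigenvalues of
its own. Their main result is a set of convergence rates for the estimated
covariance matrix $\Sig$ of the observations (their Theorem~3). It rests on
exact recovery of the clusters (Theorem~1) and on rates for $\Sig_u$
(Theorem~2). Their proof, the only one we know of, passes through fourteen
lemmas. It introduces infeasible estimators based on the true errors, bounds
each component separately in several norms, and expands the inverses term by
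term with the Sherman--Morrison--Woodbury formula.

We reprove this whole chain without using any of those lemmas. The only outside
results needed are a covariance inequality of \cite{davydov1968} and the
Fuk--Nagaev inequality of \cite{rio2017}, on which LQY also rely. The paper
makes three contributions.

\begin{itemize}
\item First, we reduce the matrix analysis to one inequality. The relation
$-\varepsilon\bS\preceq\widehat\bS-\bS\preceq\varepsilon\bS$ is preserved under
sums and under $\bS\mapsto\bW\bS\bW^\T$, however large $\bW$ is. It therefore
passes from the components of the model to the assembled matrices, and the
diverging eigenvalues need no separate treatment. The effect of the estimated
loadings on the inverse is controlled by the distance between two projections.

\item Second, we shorten the probabilistic part. An exact least squares
identity for the residual covariance matrix replaces the comparison of
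residuals with errors, and makes the infeasible estimators unnecessary. We
obtain Theorems~1 and~2, Theorem~3(i)--(ii) and the invertibility claim of
Theorem~3(iii) of LQY at full strength, with slightly better rates.

\item Third, we correct the one remaining claim. The rate in their
Theorem~3(iii) is false under their conditions, so we do not prove it as
stated. We identify the missing term, show that it is attained, and give a
condition under which it can be dropped.
\end{itemize}

The individual tools are not new. Relative errors were used for factor models
by \cite{fan2008,fan2013}, and the calculus of relative approximation in the
semidefinite order is routine in numerical linear algebra; see, e.g.,
\cite{spielman2011}. Lemma~\ref{lem:proj} combines the projection onto the
graph of an operator \citep{stone1951} with the classical perturbation bound
for projections \citep{wedin1973,stewart1977}. The three-case comparison of
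ratios in the proof of Theorem~\ref{thm1} follows LQY, and a criterion of the
same form appears in \cite{chang2024}. The expansion in the loading error used
for Theorem~\ref{thm3}(i)--(ii) follows \cite{fan2011} and LQY.

Section~\ref{sec:method} recalls the model and the estimators.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc}
comments on their scope. The appendix contains all proofs.

We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|_1$ for the $\ell_1$-norm of a
vector. The operator, Frobenius and elementwise maximum norms are $\|\cdot\|$,
$\|\cdot\|_\tF$ and $\|\cdot\|_{\max}$. For a positive definite $p\times p$
matrix $\bS$, the weighted quadratic norm is
$\|\bM\|_{\bS}=p^{-1/2}\|\bS^{-1/2}\bM\bS^{-1/2}\|_\tF$. The diagonal part of
$\bM$ is $\diag(\bM)$. For symmetric matrices, $\bM\preceq\bM'$ means that
$\bM'-\bM$ is positive semidefinite, and
\[
\widehat\bS\approx_\varepsilon\bS
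\quad\text{means}\quad
-\varepsilon\bS\preceq\widehat\bS-\bS\preceq\varepsilon\bS .
\]
The letters $c$ and $C$ denote positive constants that do not depend on
$(p,K,T)$ and may change between occurrences. Limits are taken as $T\to\infty$.

\section{Methodology}\label{sec:method}

The model and the procedure in this section are those of LQY.

\subsection{Model setting}

We observe $\by_t\in\mathbb R^p$ and $\bbf_t\in\mathbb R^r$ for $t\in[T]$,
where $r$ is fixed and
\[
\by_t=\bB\bbf_t+\bu_t,\qquad \bu_t=\bA\bz_t+\be_t .
\]
The loading matrix is $\bB=(\bb_1,\dots,\bb_p)^\T$. The $p\times K$ matrix
$\bA$ encodes an unknown partition $\mathcal G=\{G_1,\dots,G_K\}$ of $[p]$,
with $A_{ik}=1$ if $i\in G_k$ and $A_{ik}=0$ otherwise. Put $p_k=|G_k|$, and
write $i\sim j$ if $i$ and $j$ share a cluster. The vectors $\bbf_t$, $\bz_t$
and $\be_t$ are mutually uncorrelated, with covariance matrices $\Sig_f$,
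$\Sig_z$ and $\Sig_e$. The last is diagonal with entries
$\sigma_1^2,\dots,\sigma_p^2$. Hence $\by_t$ and $\bu_t$ have covariance
matrices
\[
\Sig=\bB\Sig_f\bB^\T+\Sig_u,\qquad \Sig_u=\bA\Sig_z\bA^\T+\Sig_e .
\]

We make explicit two conventions that are tacit in LQY. The factors are
nondegenerate, that is, $\lambda_{\min}(\Sig_f)\ge c$ and $\|\E\bbf_t\|\le C$;
LQY invert the factor covariance matrix and treat the factor moments as
constants. Also $K\ge2$, since otherwise the hypothesis of their Theorem~1
divides by zero.

\subsection{Estimation procedure}

\textbf{Step 1.} Let $\widehat\bB$ be the least squares estimator of $\bB$, and
let $\hSig_f=(T-1)^{-1}\sum_t(\bbf_t-\bar\bbf)(\bbf_t-\bar\bbf)^\T$, where
$\bar\bbf$ is the sample mean.

\textbf{Step 2.} Put $\widehat\bu_t=\by_t-\widehat\bB\bbf_t$ and
$\cSig_u=T^{-1}\sum_t\widehat\bu_t\widehat\bu_t^\T$. The scaled covariance
difference of \cite{bunea2020} for a covariance matrix $\bS$ is
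\begin{equation}\label{eq:scod}
d_{ij}(\bS)=\max_{k\ne i,j}
\frac{|S_{ik}-S_{jk}|}{\sqrt{(S_{ii}+S_{jj}-2S_{ij})S_{kk}}},\qquad i\ne j .
\end{equation}
It is a maximum of absolute correlations, so it lies in $[0,1]$. Let
$D_{ij}=d_{ij}(\Sig_u)$ and $\widehat D_{ij}=d_{ij}(\cSig_u)$. Note that
$D_{ij}=0$ when $i\sim j$. Starting from singletons, merge two groups whenever
some pair across them has $\widehat D_{ij}<\gamma_T$. The output
$\widehat{\mathcal G}$ thus consists of the $\widehat K$ connected components
of the graph with edges $\{(i,j):\widehat D_{ij}<\gamma_T\}$. With
$\widehat\bA$ its membership matrix, set
\[
\widehat\bz_t=(\widehat\bA^\T\widehat\bA)^{-1}\widehat\bA^\T\widehat\bu_t,
\qquad \hSig_z=T^{-1}\sum_t\widehat\bz_t\widehat\bz_t^\T .
\]

\textbf{Step 3.} Put $\widehat\be_t=\widehat\bu_t-\widehat\bA\widehat\bz_t$ and
$\hSig_e=\diag(T^{-1}\sum_t\widehat\be_t\widehat\be_t^\T)$. The final
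estimators are
\[
\hSig=\widehat\bB\hSig_f\widehat\bB^\T+\hSig_u,\qquad
\hSig_u=\widehat\bA\hSig_z\widehat\bA^\T+\hSig_e ,
\]
and their inverses estimate the precision matrices.

\subsection{The threshold parameter for clustering}

Sort the $Q=p(p-1)/2$ values $\widehat D_{ij}$, $i<j$, as
$\widehat D_{(1)}\ge\dots\ge\widehat D_{(Q)}$, and let $\widehat D_{(Q+1)}=0$.
Given $\delta_T>0$, take
\begin{equation}\label{eq:ratio}
\gamma_T=\widehat D_{(\widehat q)},\qquad
\widehat q=\arg\max_{m\in[Q]}
\frac{\widehat D_{(m)}+\delta_T}{\widehat D_{(m+1)}+\delta_T}.
\end{equation}
Nothing below changes if the index $m=Q$ is omitted.

\section{Theoretical properties}\label{sec:theory}

Let $\alpha(h)$ denote the $\alpha$-mixing coefficients of
$\{(\be_t,\bz_t,\bbf_t)\}$. We work under the conditions of LQY and keep their
numbering.

\begin{condition}\label{c1}
(i) The process $\{(\be_t,\bz_t,\bbf_t)\}$ is strictly stationary. Its three
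components are mutually uncorrelated at each $t$, and $\be_t$ and $\bz_t$ have
mean zero. (ii) $\lambda_{\min}(\Sig_z)\ge c$. (iii) $c\le\sigma_i^2\le C$ for
all $i$.
\end{condition}

\begin{condition}\label{c2}
For some constants $l>2$ and $\tau>0$: (i) every coordinate $X$ of $\be_t$,
$\bz_t$ or $\bbf_t-\E\bbf_t$ satisfies $\eP(|X|>x)\le Cx^{-2(l+\tau)}$ for
$x>0$; (ii) $\alpha(h)\le Ch^{-(l-1)(l+\tau)/\tau}$ for $h\ge1$.
\end{condition}

\begin{condition}\label{c3}
$p=o(T^{(l-1)/2})$ and $K=o(p)$.
\end{condition}

\begin{condition}\label{c4}
$D_{ij}\ge\varsigma$ whenever $i\not\sim j$, where $\varsigma>0$ is a constant.
\end{condition}

\begin{condition}\label{c5}
$cp/K\le p_k\le Cp/K$ for all $k$.
\end{condition}

\begin{condition}\label{c6}
(i) $\lambda_{\min}(\bB^\T\bB)\ge cp$. (ii) $\|\bB\|_{\max}\le C$.
\end{condition}

The rates are expressed through
\[
\omega=\max\Big\{\frac{p^{2/l}}{T^{(l-1)/l}},\sqrt{\frac{\log p}{T}}\Big\},
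\qquad \rho=\omega+\frac K{\sqrt T}+\frac Kp,
\qquad \mu=\lambda_{\min}(\bB^\T\Sig_u^{-1}\bB).
\]
Condition~\ref{c3} gives $p\to\infty$ and $\omega\to0$, and
$\omega\ge T^{-1/2}$ for large $T$. As in LQY, the tuning parameter is required
to satisfy
\begin{equation}\label{eq:delta}
\delta_T/\omega\to\infty,\qquad \delta_T=o(\varsigma^2/D_{(1)}),
\qquad\text{where } D_{(1)}=\max_{i<j}D_{ij}.
\end{equation}

\begin{theorem}\label{thm1}
Under Conditions~\ref{c1}--\ref{c4} and \eqref{eq:delta},
$\eP(\widehat{\mathcal G}=\mathcal G)\to1$. That is, with probability tending
to one, $\widehat K=K$ and the estimated clusters are the true ones up to
relabelling.
\end{theorem}

\begin{theorem}\label{thm2}
Under Conditions~\ref{c1}--\ref{c5} and \eqref{eq:delta}:
\begin{enumerate}
\item[\rm(i)] $\|\hSig_u-\Sig_u\|_{\Sig_u}=\Op(\rho)$;
\item[\rm(ii)] $\|\hSig_u-\Sig_u\|_{\max}=\Op(\rho)$;
\item[\rm(iii)] if $K=o(\sqrt T)$, then $\eP(\|\hSig_u^{-1}\|\le C)\to1$ and
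$\|\hSig_u^{-1}-\Sig_u^{-1}\|=\Op(\rho)$.
\end{enumerate}
\end{theorem}

For the main theorem, let $\bL=(\bA^\T\bA)^{-1}\bA^\T$ be the matrix that takes
cluster means, and let $\bJ=\bI-\bA\bL$ be the orthogonal projection that
subtracts them.

\begin{theorem}\label{thm3}
Under Conditions~\ref{c1}--\ref{c5}, Condition~\ref{c6}(ii) and
\eqref{eq:delta}:
\begin{enumerate}
\item[\rm(i)] $\|\hSig-\Sig\|_{\Sig}=\Op(\sqrt p/T+\rho)$;
\item[\rm(ii)] $\|\hSig-\Sig\|_{\max}=\Op(\rho)$;
\item[\rm(iii)] if $K=o(\sqrt T)$, then $\eP(\|\hSig^{-1}\|\le C)\to1$ and
\begin{equation}\label{eq:prec}
\|\hSig^{-1}-\Sig^{-1}\|=\Op\Big(\rho+\sqrt{\frac{p}{T(1+\mu)}}\,\Big).
\end{equation}
The right-hand side is $\Op(\rho)$ if, in addition,
\begin{equation}\label{eq:within}
\lambda_{\min}(\bB^\T\bJ\bB)\ge cp/K^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The rates stated in LQY are the following, with $K\omega\to0$ assumed in
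part~(iii).
\begin{center}
\begin{tabular}{llll}
\toprule
 & (i) & (ii) & (iii)\\
\midrule
Theorem 2 & $K\omega+K^{3/2}/p$ & $K\omega+K/p$ & $K\omega+K/p$\\
Theorem 3 & $\sqrt p\,\omega^2+K\omega+K^{3/2}/p$ & $K\omega+K/p$
          & $K\omega+K/p$\\
\bottomrule
\end{tabular}
\end{center}
Since $\omega\ge T^{-1/2}$, we have $\rho\le2K\omega+K/p$ and
$\sqrt p/T\le\sqrt p\,\omega^2$, and $K\omega\to0$ implies $K=o(\sqrt T)$. Our
theorems therefore give the first five entries under the original conditions,
and the last one under \eqref{eq:within}.
\end{remark}

The next result shows that the last entry needs an extra hypothesis, and that
the second term in \eqref{eq:prec} is attained.

\begin{proposition}\label{prop}
Let $p=T$ be even, $r=1$, $K=2$, $p_1=p_2$ and $\delta_T=T^{-1/4}$. Let the
vectors $(\be_t,\bz_t,f_t)$ be independent standard Gaussian, and let
$\bB\in\mathbb R^p$ satisfy Condition~\ref{c6}. Then
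Conditions~\ref{c1}--\ref{c6} and \eqref{eq:delta} hold with $l=6$, and
$K\omega+K/p=O(\sqrt{\log T/T})$. Nevertheless, if $\mu=o(T/\log T)$, then
\[
\eP\big\{\|\hSig^{-1}-\Sig^{-1}\|\ge c(1+\mu)^{-1/2}\big\}\to1 .
\]
In particular, $\bB=(1,\dots,1)^\T$ gives $\mu\le2$, and then $\hSig^{-1}$ is
inconsistent in the operator norm.
\end{proposition}

\begin{remark}
The proof of Theorem~3(iii) in LQY relies on their Lemma~14(iii), which asserts
that $\lambda_{\min}(\bI+\hSig_c\hSig_e^{-1})\ge cp$ for
$\hSig_c=\hSig-\hSig_e$. When the clusters are recovered, $\hSig_c$ has rank at
most $r+K<p$, so this eigenvalue equals $1$. In \cite{fan2011},
$\|\Sig_u\|$ is bounded and Condition~\ref{c6}(i) yields $\mu\ge cp$. Here that
implication fails, because the columns of $\bB$ may lie in the column space of
$\bA$.
\end{remark}

\begin{remark}
Requirement \eqref{eq:within} concerns the within-cluster scatter matrix of the
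loadings, and it is mild. Suppose that the $\bb_i$ are i.i.d.\ and independent
of the partition, as in the simulations of LQY, with a fixed nonsingular
covariance matrix $\Sig_b$. Centering the $\bb_i$ leaves $\bJ\bB$ unchanged.
After centering, $p^{-1}\bB^\T\bB\to\Sig_b$ in probability, and the positive
semidefinite matrix $\bB^\T(\bI-\bJ)\bB$ has mean $K\Sig_b=o(p)$. Hence
$p^{-1}\bB^\T\bJ\bB\to\Sig_b$ in probability, and \eqref{eq:within} holds with
probability tending to one.
\end{remark}

\section{Discussion}\label{sec:disc}

Once the partition is recovered, the cluster structure enters the rates only
through the bound $\hSig_u\approx_\varepsilon\Sig_u$. The proof of
Theorem~\ref{thm3} therefore applies to any other estimator of $\Sig_u$ with a
bound of this kind. Condition~\ref{c5} is used once, to bound $1/\min_kp_k$ by
$CK/p$, and it can be dropped if the former replaces $K/p$ in $\rho$ and tends
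to zero. Proposition~\ref{prop} concerns the estimator of LQY and is not a
minimax bound. We leave open whether shrinking the estimated loadings towards
their cluster means can reduce the second term in \eqref{eq:prec}.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proofs of the results in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm1}}

We use two published inequalities. Let $\{W_t\}$ be a centered, strictly
stationary real sequence with $\eP(|W_t|>x)\le C_0x^{-\kappa}$ for $x>0$ and
mixing coefficients at most $\alpha(h)\le C_0h^{-\theta}$, where $\kappa>2$ and
$\theta\ge1$. Put $v_T=\sum_{t,t'\in[T]}|\cov(W_t,W_{t'})|$. By
\cite{davydov1968}, for $2<\nu<\kappa$ and $h\ge1$,
\begin{equation}\label{eq:dav}
|\cov(W_1,W_{1+h})|\le12\,\alpha(h)^{1-2/\nu}(\E|W_1|^\nu)^{2/\nu}.
\end{equation}
By Theorem~6.2 of \cite{rio2017}, in its form (6.19a) for polynomial rates, for
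all $\lambda>0$ and $s\ge1$,
\begin{equation}\label{eq:rio}
\eP\Big(\Big|\sum_{t=1}^TW_t\Big|\ge4\lambda\Big)
\le4\Big(1+\frac{\lambda^2}{sv_T}\Big)^{-s/2}
+\frac{C_1T}{s}\Big(\frac s\lambda\Big)^{(\theta+1)\kappa/(\theta+\kappa)},
\end{equation}
where $C_1$ depends only on $(C_0,\kappa,\theta)$.

All the sample moments we need are collected in one matrix. Let
\[
\bxi_t=(1,\bbf_t^\T,\bu_t^\T)^\T,\qquad
\bDelta=T^{-1}\sum_t\bxi_t\bxi_t^\T-\E(\bxi_1\bxi_1^\T).
\]
Call a pair of vectors $(\ba,\bv)$ \emph{admissible} if both are nonrandom and
have $\ell_1$-norm at most $2$.

\begin{lemma}\label{lem:conc}
Under Conditions~\ref{c1}--\ref{c3}:
\begin{enumerate}
\item[\rm(i)] $\E(\ba^\T\bDelta\bv)^2\le C/T$ for every admissible pair;
\item[\rm(ii)] the maximum of $|\ba^\T\bDelta\bv|$ over any $O(p)$ admissible
pairs is $\Op(\omega)$;
\item[\rm(iii)] $\|\bDelta\|_{\max}=\Op(\sqrt\omega)$.
\end{enumerate}
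\end{lemma}

\begin{proof}
Put $\kappa=l+\tau$ and $\theta=(l-1)\kappa/\tau$. Each coordinate of $\bxi_t$
has tail at most $Cx^{-2\kappa}$, so
$\E(|\xi_{jt}|-x)_+\le Cx^{1-2\kappa}$ for $x>0$. By convexity the same bound
holds for $\E(|\ba^\T\bxi_t|/2-x)_+$, and Markov's inequality gives
$\eP(|\ba^\T\bxi_t|>4x)\le Cx^{-2\kappa}$. The same is true for $\bv$. Hence
the centered version $W_t$ of $(\ba^\T\bxi_t)(\bv^\T\bxi_t)$ has tail at most
$Cx^{-\kappa}$, uniformly over admissible pairs. Its sample mean is
$\ba^\T\bDelta\bv$.

Since $\theta(1-2/\kappa)=(l-1)(l+\tau-2)/\tau>1$, we can fix
$\nu\in(2,\kappa)$ with $\theta(1-2/\nu)>1$. Then \eqref{eq:dav} gives
$v_T\le CT$, which proves (i).

Next, $(\theta+1)\kappa/(\theta+\kappa)=l$ and $T^{1-l}\le\omega^l/p^2$. So
\eqref{eq:rio} with $4\lambda=Tx$ gives
\[
\eP(|\ba^\T\bDelta\bv|\ge x)
\le4(1+cTx^2/s)^{-s/2}+Cs^{l-1}p^{-2}(\omega/x)^l .
\]
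For (ii), take $s=4\log p$ and $x=M\omega$, where $M$ is a constant with
$cM^2\ge8$. As $T\omega^2\ge\log p$, the bound is at most
$4p^{-2}+Cp^{-2}(\log p)^{l-1}=o(p^{-1})$. For (iii), take $s=4l$ and
$x=\sqrt\omega$. As $T\omega\ge\sqrt T$, the bound is at most
$CT^{-l}+Cp^{-2}\omega^{l/2}=o(p^{-2})$. A union bound finishes both cases.
\end{proof}

We now apply the lemma to least squares. Let
\[
\bF=T^{-1}\sum_t\bbf_t\bbf_t^\T,\qquad
\bR=T^{-1}\sum_t\bu_t\bbf_t^\T,\qquad
\bDelta_u=T^{-1}\sum_t\bu_t\bu_t^\T-\Sig_u .
\]
The normal equations give $\widehat\bu_t=\bu_t-\bR\bF^{-1}\bbf_t$ and the exact
identities
\begin{equation}\label{eq:ols}
\widehat\bB-\bB=\bR\bF^{-1},\qquad
\cSig_u=\Sig_u+\bDelta_u-\bR\bF^{-1}\bR^\T .
\end{equation}
Each of $\bar\bbf-\E\bbf_t$, $\bF-\E\bF$, $\bR$ and $\bDelta_u$ is a block of
$\bDelta$. Moreover, $\bR$ has $pr$ entries and $\E\bF\succeq\Sig_f$. Thus
Lemma~\ref{lem:conc}(i)--(ii) gives
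\begin{equation}\label{eq:basic}
\begin{aligned}
\|\hSig_f-\Sig_f\|&=\Op(T^{-1/2}), &\qquad \|\bF^{-1}\|&=\Op(1),\\
\|\bR\|_\tF&=\Op(\sqrt{p/T}), &\qquad \|\bR\|_{\max}&=\Op(\omega).
\end{aligned}
\end{equation}
In particular, $\|\bR\bF^{-1}\bR^\T\|_{\max}=\Op(\omega^2)$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
By \eqref{eq:ols} and Lemma~\ref{lem:conc}(iii),
$\|\cSig_u-\Sig_u\|_{\max}=\Op(\sqrt\omega)$. At $\bS=\Sig_u$ the numerators in
\eqref{eq:scod} are bounded, and both factors under the square root are at
least $c$ because $\Sig_u\succeq\Sig_e$. So the functions $d_{ij}$ are
uniformly Lipschitz in a $\|\cdot\|_{\max}$-ball of fixed radius about
$\Sig_u$, and
\[
\eta:=\max_{i<j}|\widehat D_{ij}-D_{ij}|=\Op(\sqrt\omega).
\]
Since $\varsigma\le D_{(1)}\le1$, \eqref{eq:delta} gives $\delta_T\to0$ and
$\eta^2=\op(\delta_T)$. Hence, with probability tending to one,
\begin{equation}\label{eq:event}
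\eta+\delta_T<\varsigma^2/4,\qquad (\eta+\delta_T)^2<\varsigma\delta_T/2 .
\end{equation}
Let $q$ be the number of pairs $i<j$ with $i\not\sim j$. On the event
\eqref{eq:event}, these pairs have $\widehat D_{ij}\in(\varsigma/2,1]$, and all
other pairs have $\widehat D_{ij}\le\eta<\varsigma/2$. The ratio in
\eqref{eq:ratio} is therefore
\[
\text{at most }\frac2\varsigma\ \text{ if } m<q,\qquad
\text{at least }\frac{\varsigma}{2(\eta+\delta_T)}\ \text{ if } m=q,\qquad
\text{at most }\frac{\eta+\delta_T}{\delta_T}\ \text{ if } m>q .
\]
By \eqref{eq:event} the middle bound exceeds the other two, so $\widehat q=q$.
Then $\widehat D_{ij}<\gamma_T$ exactly when $i\sim j$, which gives
$\widehat{\mathcal G}=\mathcal G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

A bound on the relative error controls all three losses.

\begin{lemma}\label{lem:rel}
Let $\bS$ be a positive definite $p\times p$ matrix and let
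$\widehat\bS\approx_\varepsilon\bS$. Then
\[
\|\widehat\bS-\bS\|_{\bS}\le\varepsilon,\qquad
\|\widehat\bS-\bS\|_{\max}\le\varepsilon\max_iS_{ii}.
\]
If $\varepsilon\le1/2$, then also $\|\widehat\bS^{-1}\|\le2\|\bS^{-1}\|$ and
$\|\widehat\bS^{-1}-\bS^{-1}\|\le2\varepsilon\|\bS^{-1}\|$.
\end{lemma}

\begin{proof}
The hypothesis says that $\widehat\bS=\bS^{1/2}(\bI+\bN)\bS^{1/2}$ with
$\|\bN\|\le\varepsilon$. The first bound holds because
$\|\bN\|_\tF\le\sqrt p\,\|\bN\|$. The second holds because the $i$th column of
$\bS^{1/2}$ has length $\sqrt{S_{ii}}$. If $\varepsilon\le1/2$, then
$\|(\bI+\bN)^{-1}\|\le2$ and $\|(\bI+\bN)^{-1}-\bI\|\le2\varepsilon$, which
gives the last two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
From here on, replace $\widehat\bA$ by $\bA$ in the definitions of the
estimators. The matrices $\hSig_u$ and $\hSig$ do not depend on the labelling
of the clusters. So by Theorem~\ref{thm1} they change only on an event of
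vanishing probability.

Now $\hSig_z=\bL\cSig_u\bL^\T$ and $\hSig_e=\diag(\bJ\cSig_u\bJ)$. Since
$\bL\bA=\bI$ and $\bJ\bA=\mathbf 0$, \eqref{eq:ols} gives
\begin{align*}
\hSig_z-\Sig_z&=\bL\Sig_e\bL^\T+\bL\bDelta_u\bL^\T
   -(\bL\bR)\bF^{-1}(\bL\bR)^\T,\\
\hSig_e-\Sig_e&=\diag(\bJ\Sig_e\bJ-\Sig_e)+\diag(\bJ\bDelta_u\bJ)
   -\diag(\bJ\bR\bF^{-1}\bR^\T\bJ).
\end{align*}
The first term on each line is diagonal. Its entries are, respectively,
$\beta_k=p_k^{-2}\sum_{j\in G_k}\sigma_j^2$ and $\beta_k-2\sigma_i^2/p_k$ for
$i\in G_k$. These are $O(K/p)$ by Condition~\ref{c5}. For the other terms, note
that the rows of $\bL$ and $\bJ$ have $\ell_1$-norm at most $2$. Summing
Lemma~\ref{lem:conc}(i) over entries gives
$\|\bL\bDelta_u\bL^\T\|_\tF=\Op(K/\sqrt T)$ and $\|\bL\bR\|_\tF^2=\Op(K/T)$. By
Lemma~\ref{lem:conc}(ii) and \eqref{eq:basic}, the last two terms of the second
line have norms $\Op(\omega)$ and $\Op(\omega^2)$. Together with the bound on
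$\hSig_f$ in \eqref{eq:basic}, this shows that
\[
\varepsilon:=\max_{\ast\in\{f,z,e\}}
\frac{\|\hSig_\ast-\Sig_\ast\|}{\lambda_{\min}(\Sig_\ast)}=\Op(\rho).
\]

By the definition of $\varepsilon$, we have
$\hSig_\ast\approx_\varepsilon\Sig_\ast$ for $\ast=f,z,e$. This relation is
preserved under sums and under maps $\bS\mapsto\bM\bS\bM^\T$. Hence,
simultaneously for all $p\times r$ matrices $\bW$,
\begin{equation}\label{eq:key}
\bW\hSig_f\bW^\T+\hSig_u\ \approx_\varepsilon\ \bW\Sig_f\bW^\T+\Sig_u .
\end{equation}
Take $\bW=\mathbf 0$ and apply Lemma~\ref{lem:rel}. The diagonal of $\Sig_u$ is
bounded by Condition~\ref{c2}, and $\|\Sig_u^{-1}\|\le\|\Sig_e^{-1}\|\le C$.
Also $\rho\to0$ when $K=o(\sqrt T)$. All three parts follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}

In view of \eqref{eq:key}, only the error in the loadings remains. The next
lemma bounds its effect on the inverse.

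\begin{lemma}\label{lem:proj}
For any $p\times r$ matrices $\bX$ and $\bY$,
\[
\|(\bI+\bX\bX^\T)^{-1}-(\bI+\bY\bY^\T)^{-1}\|
\le\frac{2\|\bX-\bY\|}{\sqrt{1+\lambda_{\min}(\bX^\T\bX)}} .
\]
\end{lemma}

\begin{proof}
Let $\widetilde\bX=(\bX^\T,\bI_r)^\T$. The matrix
$\bU=\widetilde\bX(\bI_r+\bX^\T\bX)^{-1/2}$ has orthonormal columns, and the
upper left $p\times p$ block of the projection $\bP=\bU\bU^\T$ is
\[
\bX(\bI_r+\bX^\T\bX)^{-1}\bX^\T=\bI-(\bI+\bX\bX^\T)^{-1}.
\]
Define $\widetilde\bY$, $\bV$ and $\bQ=\bV\bV^\T$ from $\bY$ in the same way.
It suffices to bound the norm of $\bP-\bQ=\bP(\bI-\bQ)-(\bI-\bP)\bQ$. Both
terms have squared norm $1-\sigma^2$, where $\sigma$ is the smallest singular
value of the square matrix $\bU^\T\bV$. So
$\|\bP-\bQ\|\le2\|(\bI-\bQ)\bU\|$. Finally, $(\bI-\bQ)\widetilde\bY=\mathbf 0$
gives
\[
(\bI-\bQ)\bU=(\bI-\bQ)(\widetilde\bX-\widetilde\bY)(\bI_r+\bX^\T\bX)^{-1/2},
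\]
and $\|\widetilde\bX-\widetilde\bY\|=\|\bX-\bY\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $\bE=\widehat\bB-\bB$. By \eqref{eq:ols} and \eqref{eq:basic},
$\|\bE\|_\tF=\Op(\sqrt{p/T})$, $\|\bE\|_{\max}=\Op(\omega)$ and
$\|\hSig_f\|=\Op(1)$.

(i) and (ii). Write
\[
\hSig-\Sig=(\bB\hSig_f\bB^\T+\hSig_u-\Sig)+\bM,\qquad
\bM=\bE\hSig_f\bB^\T+\bB\hSig_f\bE^\T+\bE\hSig_f\bE^\T .
\]
The diagonal of $\Sig$ is bounded by Condition~\ref{c6}(ii). So the term in
parentheses is $\Op(\rho)$ in both norms, by Lemma~\ref{lem:rel} and
\eqref{eq:key} with $\bW=\bB$. Since $\Sig\succeq c(\bI+\bB\bB^\T)$, both
$\|\Sig^{-1/2}\|$ and $\|\Sig^{-1/2}\bB\|$ are bounded. Therefore
\begin{align*}
\|\bM\|_{\Sig}&\le Cp^{-1/2}\|\hSig_f\|\,(\|\bE\|_\tF+\|\bE\|_\tF^2)
   =\Op(T^{-1/2}+\sqrt p/T),\\
\|\bM\|_{\max}&\le C\|\hSig_f\|\,(\|\bE\|_{\max}+\|\bE\|_{\max}^2)
   =\Op(\omega).
\end{align*}

(iii) Let $\Sig_0=\widehat\bB\Sig_f\widehat\bB^\T+\Sig_u$. Then
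$\Sig_0\succeq\Sig_e$, and \eqref{eq:key} with $\bW=\widehat\bB$ says that
$\hSig\approx_\varepsilon\Sig_0$. As $\rho\to0$, Lemma~\ref{lem:rel} gives
$\eP(\|\hSig^{-1}\|\le C)\to1$ and
\begin{equation}\label{eq:zero}
\|\hSig^{-1}-\Sig_0^{-1}\|=\Op(\rho).
\end{equation}
With $\bX=\Sig_u^{-1/2}\bB\Sig_f^{1/2}$ and
$\bY=\Sig_u^{-1/2}\widehat\bB\Sig_f^{1/2}$,
\begin{equation}\label{eq:white}
\Sig^{-1}-\Sig_0^{-1}=\Sig_u^{-1/2}
\big\{(\bI+\bX\bX^\T)^{-1}-(\bI+\bY\bY^\T)^{-1}\big\}\Sig_u^{-1/2}.
\end{equation}
Here $\|\bX-\bY\|\le C\|\bE\|_\tF$ and $\lambda_{\min}(\bX^\T\bX)\ge c\mu$.
Lemma~\ref{lem:proj} and \eqref{eq:zero} now give \eqref{eq:prec}.

For the last claim, the Cauchy--Schwarz inequality and
$\bJ\Sig_u\bJ=\bJ\Sig_e\bJ$ show that every $\bv\in\mathbb R^p$ satisfies
\[
(\bv^\T\bJ\bv)^2\le(\bv^\T\bJ\Sig_u\bJ\bv)(\bv^\T\Sig_u^{-1}\bv)
\le C(\bv^\T\bJ\bv)(\bv^\T\Sig_u^{-1}\bv).
\]
Thus $\bJ\preceq C\Sig_u^{-1}$, and \eqref{eq:within} implies $\mu\ge cp/K^2$.
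The second term in \eqref{eq:prec} is then at most $CK/\sqrt T\le C\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

If $i\not\sim j$, $k\sim i$ and $k\ne i$, then $u_{it}-u_{jt}$ and $u_{kt}$
have correlation $8^{-1/2}$, so Condition~\ref{c4} holds. With $l=6$ we have
$\omega=\sqrt{\log T/T}$ for large $T$, and the other conditions are immediate.
The assumption on $\mu$ gives $\rho=o\{(1+\mu)^{-1/2}\}$. By \eqref{eq:zero},
it suffices to prove the lower bound for $\|\Sig^{-1}-\Sig_0^{-1}\|$.

In this model,
\[
\Sig_u=\bI+\tfrac p2(\bI-\bJ),\qquad
\Sig_u^{-1/2}=\bJ+(1+p/2)^{-1/2}(\bI-\bJ).
\]
So the vector $\bX=\Sig_u^{-1/2}\bB$ lies in the column space of $(\bA,\bB)$,
with $\|\bX\|^2=\mu$ and $\|(\bI-\bJ)\bX\|\le C$. By \eqref{eq:ols}, the
conditional law of $\bY-\bX$ given the factors is
$\mathcal N(\mathbf 0,\bI/\sum_tf_t^2)$. Let $\bw$ be the projection of
$\bY-\bX$ onto the orthogonal complement of the column space of $(\bA,\bB)$.
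This complement is nonrandom and has dimension at least $p-3$. Since $p=T$, the
law of large numbers shows that $\|\bY-\bX\|$ and $\|\bw\|$ both tend to $1$ in
probability. We may thus assume that $\|\bY-\bX\|\le2$ and $\|\bw\|\ge1/2$.

We have $\Sig_u^{-1/2}\bw=\bJ\bw=\bw$, $\bX^\T\bw=0$ and
$\bY^\T\bw=\|\bw\|^2$. Also
$(\bI+\bY\bY^\T)^{-1}=\bI-\bY\bY^\T/(1+\|\bY\|^2)$. Hence \eqref{eq:white}
gives
\[
\bJ(\Sig^{-1}-\Sig_0^{-1})\bw=\frac{\|\bw\|^2}{1+\|\bY\|^2}\,\bJ\bY,
\qquad\text{so}\qquad
\|\Sig^{-1}-\Sig_0^{-1}\|\ge\frac{\|\bJ\bY\|}{2(1+\|\bY\|^2)} .
\]
From $\bw^\T\bJ\bY=\|\bw\|^2$ we get $\|\bJ\bY\|\ge1/2$, while
$\|(\bI-\bJ)\bY\|\le C+2$. Therefore $\|\bJ\bY\|^2\ge c(1+\|\bY\|^2)$. Since
$\|\bY\|\le\sqrt\mu+2$, we conclude that
\[
\|\Sig^{-1}-\Sig_0^{-1}\|\ge c(1+\|\bY\|^2)^{-1/2}\ge c(1+\mu)^{-1/2}.
\]
Finally, for $\bB=(1,\dots,1)^\T$ we have $\bJ\bB=\mathbf 0$ and
$\mu=p/(1+p/2)\le2$. \qed

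\end{document}
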